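\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\RM}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ccc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\DeclareMathOperator{\bx}{Box}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries The $b$-symbol distance of long cyclic Reed--Muller codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum $b$-symbol distance of a cyclic code is at least its $b$-th generalized Hamming weight. For Reed--Muller codes the latter has been known since the 1990s. In this paper we determine the former, for each fixed $b$, for all but finitely many binary cyclic Reed--Muller codes. For order $r$ and length $2^m-1$ it is given by an $r$-step Fibonacci number and does not depend on the primitive element. If $r\geq 2(b+1+\lceil\log_2(b+1)\rceil)$, there are no exceptions and the distance is $(b+1)2^{m-r-1}-1$. At constant rate this can exceed the generalized Hamming weight by a factor logarithmic in the length. Over $\F_q$, for fixed $q$ and $b$, we determine the distance for all but finitely many codes of order divisible by $q-1$, and for every fixed order when the length is sufficiently large.
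\end{abstract}

\section{Introduction}
Generalized Hamming weights go back to Helleseth, Kl{\o}ve and Mykkeltveit \cite{HKM} and became a standard invariant through the work of Wei \cite{Wei} on the wire-tap channel of Type II. Reed--Muller codes have been a central example from the start. Wei found their generalized weight hierarchy over $\F_2$, and Heijnen and Pellikaan \cite{HP} found it over every finite field.

The $b$-symbol metric was introduced by Cassuto and Blaum \cite{CB} for $b=2$, and by Yaakobi, Bruck and Siegel \cite{YBS} in general. It models a storage device that reads $b$ adjacent symbols at a time. The minimum $b$-symbol distance $d_b$ is hard to compute, and most exact results for simple-root cyclic codes of unbounded length concern codes with very few nonzeros or zeros (e.g.\ irreducible cyclic codes \cite{SOS,ZS2}, Kasami codes \cite{ZS1} and Hamming codes \cite{YBS}). It also depends on the order of the coordinates. Pan, Ling and Liu \cite{PLL} determined it for Reed--Muller codes in lexicographic order. There a word of minimum weight occupies consecutive positions, so $d_b$ exceeds $d_1$ by at most $b-1$. For Reed--Muller codes in cyclic order, the exact values for general $b$ that we know of lie at the two ends of the family. The first order code has $d_b=q^m-q^{m-b}-1$ for $b\leq m$ \cite[Theorem 6]{LEGLO}, and the binary Hamming code has $d_b=2b+1$ for $b\leq m-2$ \cite{YBS}.

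Shi, Zhu and Helleseth \cite{SZH} connected the two metrics. Extending the binary bound $d_2\geq\lceil 3d_1/2\rceil$ of \cite{YBS}, they proved that a cyclic code $C$ over $\F_q$ of dimension at least $b$ satisfies
\begin{equation}\label{eq:SZH}
d_b(C)\geq \dd_b(C)\qquad\text{and}\qquad d_b(C)\geq\sum_{i=0}^{b-1}\left\lceil\frac{d_1(C)}{q^i}\right\rceil,
\end{equation}
where $\dd_b$ is the $b$-th generalized Hamming weight. They proposed taking the older theory as a guide for the newer one. This suggests two questions: what is the $b$-symbol counterpart of the theorems of Wei and of Heijnen and Pellikaan, and how much of $d_b$ does (\ref{eq:SZH}) account for? Let $\RM_q(r,m)$ be the cyclic Reed--Muller code of order $r\geq1$ and length $q^m-1$. We prove the following results, each valid for every choice of the primitive element.
\begin{itemize}
\item Fix $b$. For all but finitely many pairs $(r,m)$,
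\[
d_b(\RM_2(r,m))=2^m-1-2^{m-b-r+1}F_r(b+r-1),
\]
where $F_r(N)$ is the number of binary words of length $N$ without $r$ consecutive ones. For each fixed $q$ there is a corresponding formula for all but finitely many pairs with $(q-1)\mid r$ (Theorem \ref{thm:main}).
\item For fixed $q,r,b$ and all sufficiently large $m$, we have $d_b(\RM_q(r,m))=q^m\delta_q(r,b)-1$, where $\delta_q(r,b)$ is the least of finitely many explicit probabilities (Theorem \ref{thm:fixed}). We do not estimate how large $m$ must be.
\item If $r\geq q(q-1)(b+1+\lceil\log_q(b+1)\rceil)$, then for every $m$ we determine $d_b(\RM_q(r,m))$ within a factor of two, and exactly when $(q-1)\mid r$ (Theorem \ref{thm:large}). For $q=2$ the value is $(b+1)2^{m-r-1}-1$.
\end{itemize}
In the last range $d_b$ grows linearly with $b$. In contrast, for $q=2$ and $b\leq m-r+1$ both bounds in (\ref{eq:SZH}) are at most $2d_1$.

Our lower bounds count monomials, as do the footprint bound \cite{GH} and the order bound \cite{FR,HP}. Applied in the usual way to the span of $b$ shifts of a codeword, this count gives only $\dd_b$. The new step is to adapt the ordering of the terms to the codeword. For large order we construct a monomial order one variable at a time. For fixed order we use Ramsey's theorem and a valuation to make the $b$ leading monomials exact translates of each other. The limiting step there is the Ehrenfeucht--Mostowski construction of indiscernibles \cite{EM}, which we carry out in elementary terms.

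Section 2 fixes the notation and introduces the two functions that appear in our formulas. Section 3 contains the results on $d_b$ and their proofs. Section 4 lists what remains open.

\section{Preliminaries}
The following notation is used everywhere.
\begin{itemize}
\item $\F_q$ is the field with $q$ elements, $p$ is its characteristic, and $\N=\{0,1,2,\ldots\}$.
\item $n=q^m-1$, and $\alpha$ is an arbitrary primitive element of $\F_{q^m}$.
\item $1\leq r<m(q-1)$ and $s=m(q-1)-r$.
\item For $a=(a_0,\ldots,a_{\ell-1})\in\N^\ell$ we put $|a|=\sum a_k$ and $j(a)=\sum a_kq^k$. We call $a$ \emph{reduced} if all $a_k\leq q-1$.
\item $\bx(a)=\{a'\in\N^\ell: a'_k\leq a_k \text{ for all }k\}$.
\end{itemize}

\subsection{The two metrics}
For $1\leq b\leq n$, the $b$-symbol weight $w_b(\ccc)$ of $\ccc\in\F_q^n$ is the number of $i\in\Z/n\Z$ with $(c_i,\ldots,c_{i+b-1})\neq\mathbf 0$. For a linear code $C$, the least $b$-symbol weight of a nonzero codeword is $d_b(C)$, and the least support size of a $b$-dimensional subcode is $\dd_b(C)$.

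\subsection{Cyclic Reed--Muller codes}
View $\F_{q^m}$ as an $m$-dimensional space over $\F_q$. The code $\RM_q(r,m)$ consists of the vectors
\[
\ccc_f=(f(1),f(\alpha),\ldots,f(\alpha^{n-1})),
\]
where $f:\F_{q^m}\to\F_q$ is a polynomial of degree at most $r$ in the coordinates \cite{KLP}. Put
\[
A_b(f)=\{x\in\F_{q^m}: f(\alpha^ix)\neq0\text{ for some }0\leq i<b\}.
\]
Then
\begin{equation}\label{eq:wA}
w_b(\ccc_f)\geq|A_b(f)|-1,\quad\text{with equality if }f(0)\neq0.
\end{equation}

The functions $y_k=x^{q^k}$, $0\leq k<m$, form a basis over $\F_{q^m}$ of the $\F_q$-linear maps from $\F_{q^m}$ to itself. They satisfy $y_k^q=y_{k+1}$, with indices modulo $m$. The monomials $y^a=x^{j(a)}$ with $a\in\N^m$ reduced form a basis of all functions from $\F_{q^m}$ to itself. Hence $f$ has a unique \emph{reduced form} $\sum f_ay^a$, and this form has degree at most $r$. Since $f^q=f$, the set of $a$ with $f_a\neq0$ is closed under cyclic shifts.

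For $j\in\N$ let $S_j(f)=\sum_{x\in\F_{q^m}}f(x)x^j$. A polynomial of degree less than $m(q-1)$ in the coordinates sums to zero over $\F_{q^m}$, and $x^{j(a)}$ is a product of $|a|$ linear functions for any $a\in\N^\ell$. Therefore
\begin{equation}\label{eq:S}
S_{j(a)}(f)=0\ \text{ if }|a|<s,\qquad\text{and}\qquad S_{qj}(f)=S_j(f)^q .
\end{equation}
If $f\neq0$, then some $S_j(f)$ is nonzero.

\subsection{The functions $D$ and $\delta_q$}
For $v\geq0$ and $0\leq u<q-1$, define
\[
D(v(q-1)+u)=(u+1)q^v.
\]
The minimum Hamming distance of $\RM_q(r,m)$ is $D(s)-1$ \cite{KLP}. The function $D$ is increasing, $D(k+1)\leq2D(k)$, and $D(k+q-1)=qD(k)$. Moreover,
\begin{equation}\label{eq:box}
|\bx(a)|=\prod_k(a_k+1)\geq D(|a|)\quad\text{for reduced }a,
\end{equation}
because moving a unit from $a_i$ to $a_k$ decreases the product when $0<a_i\leq a_k<q-1$.

A \emph{pattern} is a finitely supported sequence $a=(a_k)_{k\in\Z}$ with entries in $\{0,\ldots,q-1\}$. Let $X_k$, $k\in\Z$, be independent and uniform on $\{0,\ldots,q-1\}$. Define
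\begin{align*}
P_b(a)&=\Pr[\text{there is }0\leq i<b\text{ with }X_{k+i}\geq a_k\text{ for all }k],\\
\delta_q(r,b)&=\min_{|a|\leq r}P_b(a).
\end{align*}
If two consecutive points of the support of $a$ are more than $b$ apart, their distance can be reduced to $b$ without changing $P_b(a)$. So the minimum may be taken over the finitely many patterns supported in $[0,(r-1)b]$.

For $q=2$ the minimum has a closed form. Recall that $F_r(N)=2^N$ for $0\leq N<r$ and $F_r(N)=F_r(N-1)+\cdots+F_r(N-r)$ for $N\geq r$.

\begin{lemma}\label{lem:fib}
We have $\delta_2(r,b)=1-2^{-(b+r-1)}F_r(b+r-1)$.
\end{lemma}
\begin{proof}
Put $z_b=2^{-(b+r-1)}F_r(b+r-1)$ for $b\geq1$, and $z_b=1$ for $b\leq0$. This sequence is nonincreasing, and $z_b=\sum_{l=1}^r2^{-l}z_{b-l}$ for $b\geq1$. The pattern of $r$ consecutive ones has $P_b=1-z_b$.

For the converse it suffices to consider a pattern whose support $M=\{k_1<\cdots<k_r\}$ has exactly $r$ elements. For finite $\Omega\subset\Z$, let $z(\Omega)$ be the probability that $X$ has a zero in each set $M+i$ with $i\in\Omega$. We prove $z(\Omega)\leq z_{|\Omega|}$ by induction on $|\Omega|$, the empty case being trivial.

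Let $i=\min\Omega$, and let $E_l$ be the event that the first zero in $M+i$ is at $k_l+i$. Then $\Pr[E_l]=2^{-l}$. Let $\Omega_l=\{i'\in\Omega:k_l+i\notin M+i'\}$. Since $i$ is the least element of $\Omega$, we have $|\Omega|-l\leq|\Omega_l|<|\Omega|$. The event defining $z(\Omega_l)$ does not involve $X_{k_l+i}$, and fixing other variables to $1$ cannot make it more likely. Hence
\[
z(\Omega)\leq\sum_{l=1}^r2^{-l}z(\Omega_l)\leq\sum_{l=1}^r2^{-l}z_{|\Omega|-l}=z_{|\Omega|}.\qedhere
\]
\end{proof}

\section{The $b$-symbol distance of cyclic Reed--Muller codes}
We first construct words of small $b$-symbol weight. We then prove lower bounds for large order and for fixed order, and finally combine them.

\subsection{Upper bounds}
\begin{lemma}\label{lem:upper}
The following hold.
\begin{enumerate}
\item $d_b(\RM_q(r,m))\leq D(s)-1+(b-1)\bigl(D(s)-\lceil D(s)/q\rceil\bigr)$.
\item If $m>rb$, then $d_b(\RM_q(r,m))\leq q^m\delta_q(r,b)-1$.
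\end{enumerate}
\end{lemma}
\begin{proof}
(1) Write $s=v(q-1)+u$ with $0\leq u<q-1$. Choose $U\subset\F_q$ with $0\in U$ and $|U|=u+1$. In the coordinates $x=\sum_{k<m}x_k\alpha^k$, the function
\[
f=\prod_{c\in\F_q\setminus U}(x_v-c)\prod_{v<k<m}(1-x_k^{q-1})
\]
has degree $r$. Its support $V$ has size $D(s)$ and contains $0$. If $v\geq1$, then $V\cap\alpha^{-1}V$ contains the $D(s)/q$ points with $x_{v-1}\in U$ and $x_k=0$ for $k\geq v$. If $v=0$, it contains $0$. So each set in the union $A_b(f)=\bigcup_{i<b}\alpha^{-i}V$ after the first adds at most $D(s)-\lceil D(s)/q\rceil$ points. Now apply (\ref{eq:wA}).

(2) Take a minimizing pattern $a$ supported in $[0,(r-1)b]$. Write $\F_q=\{\xi_0,\ldots,\xi_{q-1}\}$ with $\xi_{q-1}=0$, and put
\[
f(x)=\prod_k\prod_{l<a_k}\bigl(\Tr(\alpha^kx)-\xi_l\bigr),
\]
where $\Tr$ is the trace to $\F_q$. Then $f$ has degree at most $r$ and $f(0)\neq0$. For uniform $x$, define $X_k$ by $\Tr(\alpha^kx)=\xi_{X_k}$. The variables $X_0,\ldots,X_{rb-1}$ are independent and uniform, and $f(\alpha^ix)\neq0$ exactly when $X_{k+i}\geq a_k$ for all $k$. Thus $|A_b(f)|=q^mP_b(a)>1$, and (\ref{eq:wA}) applies.
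\end{proof}

\subsection{Codes of large order}
In this subsection $f\neq0$ has degree at most $r$, and we write
\[
Z_\ell=\{a\in\N^\ell:S_{j(a)}(f)\neq0\},\qquad \mu(\ell)=\min\{|a|:a\in Z_\ell\}\qquad(\ell\geq1).
\]
The function $\mu$ is nonincreasing, and $\mu(\ell)\geq s$ by (\ref{eq:S}). The next lemma holds for every monomial order. For $\ell=t=1$ it is the BCH bound.

\begin{lemma}\label{lem:standard}
Let $\prec$ be a monomial order on $\N^\ell$, and let $a^{(1)}\prec\cdots\prec a^{(t)}$ be the $t$ smallest elements of $Z_\ell$, where $t\leq b$. If the integers $j(a^{(l)})$ are distinct modulo $n$, then
\[
|A_b(f)|\geq\bigl|\bx(a^{(1)})\cup\cdots\cup\bx(a^{(t)})\bigr|.
\]
\end{lemma}
\begin{proof}
Call $a\in\N^\ell$ standard if, as a function on $A_b(f)$, $x^{j(a)}$ is not a linear combination of the $x^{j(a')}$ with $a'\prec a$. Standard vectors give linearly independent functions, so there are at most $|A_b(f)|$ of them. If $a$ is standard, then so is each element of $\bx(a)$, since a linear relation can be multiplied by a monomial. It remains to show that each $a^{(l)}$ is standard.

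Let $g(T)=\sum g_iT^i=\prod_{l'<l}\bigl(T-\alpha^{-j(a^{(l')})}\bigr)$, a polynomial of degree less than $b$. The linear functional
\[
\Lambda(\psi)=\sum_ig_i\sum_{x\in\F_{q^m}}f(\alpha^ix)\psi(x)
\]
depends only on the restriction of $\psi$ to $A_b(f)$, and $\Lambda(x^j)=g(\alpha^{-j})S_j(f)$. Hence $\Lambda(x^{j(a)})=0$ for all $a\prec a^{(l)}$, while $\Lambda(x^{j(a^{(l)})})\neq0$.
\end{proof}

For a fixed order the boxes may nearly coincide. We now choose the order so that each of them uses a new coordinate.

\begin{lemma}\label{lem:plateau}
Suppose that $\mu(\ell)=\mu(\ell+t)=\mu$, where $1\leq t\leq b$ and $\ell+t\leq m+1$. Then
\[
|A_b(f)|\geq D(\mu)+(t-1)D(\mu-1).
\]
\end{lemma}
\begin{proof}
We may take $\ell$ minimal with $\mu(\ell)=\mu$. Put $L=\ell+t-1\leq m$ and $E=\{a\in Z_L:|a|=\mu\}$. Every $a\in E$ is reduced. Indeed, if $a_k\geq q$, then subtracting $q$ from $a_k$ and adding $1$ to $a_{k+1}$ gives an element of $Z_{\ell+t}$ with smaller sum. So the numbers $j(a)$, $a\in E$, are distinct elements of $[1,n]$.

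Let $E_k$ be the set of $a\in E$ whose last nonzero entry is $a_k$. By the minimality of $\ell$, the set $E_k$ is empty for $k<\ell-1$ and nonempty for $k=\ell-1$. Shifting an element of $E_{\ell-1}$ and using (\ref{eq:S}) shows that $E_k\neq\emptyset$ for all $\ell-1\leq k\leq L-1$.

We choose real numbers $\theta,\omega_0,\ldots,\omega_{L-1}$ one after another, keeping them linearly independent over $\Q$. There is no other condition on $\theta,\omega_0,\ldots,\omega_{\ell-2}$. For $k\geq\ell-1$, an element $a\in E_k$ satisfies $\omega\cdot a<\theta$ if and only if
\[
\omega_k<\frac{1}{a_k}\Bigl(\theta-\sum_{i<k}\omega_ia_i\Bigr).
\]
By linear independence, the right-hand sides are distinct for distinct $a\in E_k$. Choose $\omega_k$ slightly below the largest of them. Then exactly one element of $E_k$ satisfies $\omega\cdot a<\theta$, and later choices do not affect this.

Order $\N^L$ first by $|a|$ and then by $\omega\cdot a$. This is a monomial order, and the $t$ smallest elements of $Z_L$ consist of one element from each of $E_{\ell-1},\ldots,E_{L-1}$. By (\ref{eq:box}), the box of the element from $E_{\ell-1}$ has size at least $D(\mu)$. For $k\geq\ell$, the box of the element $a\in E_k$ contains $a_k\prod_{i<k}(a_i+1)\geq D(\mu-1)$ vectors whose last nonzero entry is in position $k$. Lemma \ref{lem:standard} gives the result.
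\end{proof}

\begin{theorem}\label{thm:large}
Let $\beta=\lceil\log_q(b+1)\rceil$ and assume that $r\geq q(q-1)(b+1+\beta)$. Then
\[
(b-1)D(s-1)\ \leq\ d_b(\RM_q(r,m))-(D(s)-1)\ \leq\ (b-1)\bigl(D(s)-\lceil D(s)/q\rceil\bigr).
\]
If in addition $r=(m-v)(q-1)$ for an integer $v$, then
\begin{equation}\label{eq:linear}
d_b(\RM_q(r,m))=q^v-1+(b-1)(q-1)q^{v-1}.
\end{equation}
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:upper}, and the two bounds agree when $s=v(q-1)$. By (\ref{eq:wA}), it remains to rule out a function $f\neq0$ of degree at most $r$ with
\begin{equation}\label{eq:small}
|A_b(f)|<D(s)+(b-1)D(s-1)\leq(b+1)D(s-1).
\end{equation}

Let $j_0$ be the least $j$ with $S_j(f)\neq0$, and let $a$ be its vector of $q$-ary digits. Lemma \ref{lem:standard} with $\ell=t=1$ gives $j_0+1\leq|A_b(f)|$. Hence
\[
D(|a|)\leq|\bx(a)|\leq j_0+1<q^\beta D(s-1)=D(s-1+(q-1)\beta).
\]
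It follows that $|a|<s-1+(q-1)\beta$, and that $j_0<q^{\ell_0}$ for $\ell_0=\lceil(s-1)/(q-1)\rceil+\beta$. So $s\leq\mu(\ell)\leq|a|$ for $\ell\geq\ell_0$, and $\mu(\ell)$ takes fewer than $(q-1)\beta$ values on $[\ell_0,m+1]$.

Suppose that the value $\mu$ is taken $N_\mu\geq1$ times on this interval. Then $N_\mu\leq b$, for otherwise Lemma \ref{lem:plateau} with $t=b$ contradicts (\ref{eq:small}). We also have
\[
(N_\mu-1)D(\mu-1)<(b+1)D(s-1).
\]
This is trivial for $N_\mu=1$, and otherwise it follows from Lemma \ref{lem:plateau} with $t=N_\mu-1$. Since $D$ is increasing and $D(k+q-1)=qD(k)$,
\[
\sum_{\mu\geq s}\frac{D(s-1)}{D(\mu-1)}\leq(q-1)\sum_{i\geq0}q^{-i}=q.
\]
Therefore $m+2-\ell_0=\sum_\mu N_\mu<(q-1)\beta+q(b+1)$. But the assumption on $r$ gives
\[
m-\ell_0=\left\lfloor\frac{r+1}{q-1}\right\rfloor-\beta\geq(q-1)\beta+q(b+1),
\]
which is a contradiction.
\end{proof}

\begin{remark}
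Since $D(s)\leq2D(s-1)$, the two bounds in Theorem \ref{thm:large} differ by a factor of at most two. They also agree when $s<q-1$.
\end{remark}

\subsection{Codes of fixed order}
We now show that the second bound of Lemma \ref{lem:upper} is exact for large $m$. Suppose for a moment that the shift acted by $x_k\mapsto x_{k+1}$ on infinitely many independent variables. The leading monomials of the shifts of $f$ would then be translates of one pattern, and the footprint bound would finish the proof. On $\F_{q^m}$ the shift wraps around, and $f$ may involve all $m$ variables. We recover the translates after passing to a limit and to a valued field.

\subsubsection{From codewords to arrays}
Let $K$ be a field and $Y$ a finite set of variables. For a tuple $\phi=(\phi_0,\ldots,\phi_{b-1})$ of elements of $K[Y]/(y^q:y\in Y)$, let $\Delta(\phi)$ be the dimension of the ideal that they generate, divided by $q^{|Y|}$.

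A \emph{degree} on $K$ is the negative of a valuation. That is, it is a homomorphism $\deg$ from $K^*$ to a totally ordered abelian group $G$ such that $\deg(c+c')\leq\max\{\deg c,\deg c'\}$ whenever $c+c'\neq0$. If each variable is given a weight in $G$, the \emph{value} of a term $cM$ is $\deg c$ plus the total weight of the monomial $M$.

\begin{lemma}\label{lem:Delta}
The following hold.
\begin{enumerate}
\item Setting a variable to zero and deleting it from $Y$ does not increase $\Delta(\phi)$.
\item Suppose that each $\phi_i$ has a unique term of largest value, with monomial $M_i$. Then $\Delta(\phi)$ is at least the proportion of reduced monomials divisible by some $M_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $y$ be the variable. Lift a basis of the new ideal to the old ideal and multiply the lifts by $1,y,\ldots,y^{q-1}$. The resulting elements are linearly independent, as one sees from the lowest power of $y$ in a relation.

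(2) For each reduced monomial $M$ divisible by some $M_i$, choose one such $i$ and put $g_M=(M/M_i)\phi_i$. The unique term of largest value in $g_M$ is at $M$. In a nontrivial combination $\sum c_Mg_M$, take a summand $c_Mg_M$ whose top term has the largest value. Every other contribution to the coefficient of $M$ has strictly smaller degree. So this coefficient is nonzero, and the $g_M$ are linearly independent.
\end{proof}

Fix $q,b,r$ and an integer $h\geq1$. Let $\BB$ be the set of nonzero reduced vectors in $\N^h$. A \emph{type} is a sequence $\tau=(B_1,\ldots,B_e)$ of elements of $\BB$ with $\sum|B_l|=r$. An \emph{array} on a totally ordered set $I$ consists of the following elements of a field $K$ of characteristic $p$:
\begin{itemize}
\item $\lambda_{\iota,g}\in K^*$ for $\iota\in I$ and $1\leq g\leq h$;
\item $c_X^\tau\in K$ for each type $\tau=(B_1,\ldots,B_e)$ and each subset $X=\{\iota_1<\cdots<\iota_e\}$ of $I$.
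\end{itemize}
Take variables $y_{\iota,g}$. Write $y_\iota^B$ for the monomial in $y_{\iota,1},\ldots,y_{\iota,h}$ with exponent vector $B$, and put $y_X^\tau=y_{\iota_1}^{B_1}\cdots y_{\iota_e}^{B_e}$. Define $\lambda_\iota^B$ and $\lambda_X^\tau$ in the same way. A finite set $J\subset I$ gives the forms
\[
\phi_i^J=\sum_\tau\sum_{X\subset J}c_X^\tau\,(\lambda_X^\tau)^i\,y_X^\tau\qquad(0\leq i<b)
\]
in the $h|J|$ variables $y_{\iota,g}$ with $\iota\in J$. We call the array \emph{deficient} if it satisfies the following conditions.
\begin{enumerate}
\item[(A1)] For some type $\tau$ of length one, $c^\tau_{\{\iota\}}\neq0$ for all $\iota\in I$.
\item[(A2)] $\lambda_\iota^B\neq\lambda_{\iota'}^B$ whenever $B\in\BB$ and $\iota\neq\iota'$.
\item[(A3)] $\Delta(\phi^J)<\delta_q(r,b)$ for every finite nonempty $J\subset I$.
\end{enumerate}
These conditions pass to subsets of $I$.

\begin{lemma}\label{lem:array}
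Suppose that the reduced form of $f:\F_{q^m}\to\F_q$ has degree exactly $r$, and that $|A_b(f)|<q^m\delta_q(r,b)$. Then for some $h\leq r$ there is a deficient array on a set of at least $m/r^2$ elements.
\end{lemma}
\begin{proof}
The part of degree $r$ in the reduced form of $f(\alpha^ix)$ is $\phi_i=\sum_{|a|=r}f_a\alpha^{ij(a)}y^a$. The substitution $y_k^q=y_{k+1}$ lowers degrees. So each nonzero homogeneous element of the ideal generated by the $\phi_i$ modulo $(y_0^q,\ldots,y_{m-1}^q)$ is the top degree part of the reduced form of a function $\sum_ig_i(x)f(\alpha^ix)$. Such functions are supported on $A_b(f)$. Hence $q^m\Delta(\phi)\leq|A_b(f)|$.

Take a monomial of $\phi_0$, and let $k_1,\ldots,k_h$ be the indices of its variables. Each translate of $\{k_1,\ldots,k_h\}$ in $\Z/m\Z$ meets at most $h^2$ of the $m$ translates. So there is a set $I\subset\Z/m\Z$ with $|I|\geq m/h^2$ such that the translates by the elements of $I$ are pairwise disjoint. Order $I$ arbitrarily. Put $y_{\iota,g}=y_{k_g+\iota}$ and $\lambda_{\iota,g}=\alpha^{q^{k_g+\iota}}$, and let $c_X^\tau$ be the coefficient of $y_X^\tau$ in $\phi_0$.

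Condition (A1) holds because the monomials of $f$ are closed under cyclic shifts. Condition (A2) holds because the two sides are powers of $\alpha$ with distinct exponents in $[1,n]$. Finally, $\phi^J$ arises from $\phi$ by setting variables to zero, so (A3) follows from Lemma \ref{lem:Delta}.
\end{proof}

\subsubsection{A homogeneous array and its degree}
Call an array \emph{homogeneous} if every order-preserving bijection between two finite subsets of $I$ preserves all polynomial relations over $\F_p$ among the elements $\lambda_{\iota,g}$ and $c_X^\tau$ indexed in those subsets. From now on $\N\times\N$ carries the lexicographic order, and $\{t\}\times\N$ is called \emph{row $t$}.

\begin{lemma}\label{lem:homog}
If there are arbitrarily large finite deficient arrays, then there is a homogeneous deficient array on $\N\times\N$.
\end{lemma}
\begin{proof}
Let $R_N$ be the polynomial ring over $\F_p$ with one indeterminate for each $\lambda_{\iota,g}$ and each $c_X^\tau$ of an array on $\{1,\ldots,N\}$. List the countably many pairs $(N,P)$ with $P\in R_N$.

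Start with a sequence of deficient arrays whose sizes tend to infinity and which share the type in (A1). For the first pair $(N,P)$, colour the $N$-subsets of each index set according to whether $P$ vanishes on them. By Ramsey's theorem we can pass to subarrays and to a subsequence so that the sizes still tend to infinity and only one colour occurs. Repeat this for the second pair, starting from the new sequence, and so on.

Let $\mathfrak p_N$ be the set of $P\in R_N$ that vanish at their stage. Any finitely many of the decisions ``$P\in\mathfrak p_N$'' and ``$P\notin\mathfrak p_N$'' hold simultaneously, on all subsets of the relevant sizes, in arbitrarily large deficient arrays over fields. Hence $\mathfrak p_N$ is a prime ideal. For the same reason, $\mathfrak p_{N'}$ pulls back to $\mathfrak p_N$ under every increasing map $\{1,\ldots,N\}\to\{1,\ldots,N'\}$.

The $\mathfrak p_N$ therefore define a prime ideal of the polynomial ring attached to $\N\times\N$. The fraction field of the quotient carries a homogeneous array. The conditions $\lambda_{\iota,g}\neq0$, (A1) and (A2) say that certain polynomials do not vanish. Condition (A3) says that all minors of a certain size vanish in the matrix of the map $(g_i)\mapsto\sum g_i\phi_i^J$. So the new array inherits all these conditions.
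\end{proof}

Let $\Gamma$ be the vector space over $\Q$ with basis $\Theta_1,\Theta_2,\ldots$. We order it by declaring an element positive when its last nonzero coefficient is positive. The point of the next lemma is that the degree of a coefficient involves only the rows of that coefficient.

\begin{lemma}\label{lem:degree}
Consider a homogeneous deficient array on $\N\times\N$, and let $K$ be the field generated by its elements. Let $B_1,\ldots,B_e\in\BB$ and $I'=\{(t,\nu):t\geq1,\ 1\leq\nu\leq e\}$. There are a degree $\deg:K^*\to\Gamma$ and a finite set $Q\subset\Q$ with the following properties.
\begin{enumerate}
\item $\deg\lambda_{(t,\nu)}^{B_\nu}=\Theta_t$ for all $(t,\nu)\in I'$.
\item If $X\subset I'$ and $c_X^\tau\neq0$, then $\deg c_X^\tau=\sum_t\epsilon_t\Theta_t$, where $t$ runs over the rows that meet $X$ and all $\epsilon_t\in Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
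We call the symbols $\lambda_\iota^B$, with $B\in\BB$, and $c_X^\tau$ \emph{labels}. Their \emph{index sets} are $\{\iota\}$ and $X$, respectively. Each label names an element of $K$, and these elements generate $K$.

For distinct finite subsets of $\N\times\N$, put $X<X'$ if the largest element of their symmetric difference lies in $X'$. This is a well-order. Order the labels by their index sets. Break ties among the finitely many labels with a given index set by a rule that depends only on $B$ or $\tau$ and on the second coordinates of the indices. Choose the rule so that $\lambda_{(t,\nu)}^{B_\nu}$ is the first label with index set $\{(t,\nu)\}$ for $1\leq\nu\leq e$. Let $\TT$ be the set of labels that are transcendental over the field generated by all earlier labels. Then $\TT$ is a transcendence basis of $K$ over $\F_p$.

We first claim that $\lambda_{(t,\nu)}^{B_\nu}\in\TT$ for $(t,\nu)\in I'$. All earlier labels have only indices smaller than $(t,\nu)$. If this label were a root of a nonzero polynomial over the field that they generate, then by homogeneity so would be $\lambda_\iota^{B_\nu}$ for every $\iota>(t,\nu)$. By (A2) the polynomial would have infinitely many roots. This proves the claim.

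For a finite set $T$ of positive integers, let $I_T$ be the union of row $0$ and the rows $t\in T$. We say that a label is on $I_T$ if its index set lies in $I_T$. We next claim that a label $\zeta\notin\TT$ on $I_T$ is algebraic over the earlier labels on $I_T$. Take an algebraic equation for $\zeta$ over the earlier labels, with nonzero leading coefficient. It involves finitely many indices. Leave those in $I_T$ fixed. Move each of the others into the nearest preceding row of $I_T$, beyond the fixed indices in that row, keeping their relative order. This map is order-preserving. It fixes every label with the same index set as $\zeta$, and it sends labels with an earlier index set to labels with an earlier index set. By homogeneity the equation still holds and its leading coefficient is still nonzero. This proves the second claim.

Let $\TT_T$ be the set of members of $\TT$ on $I_T$. By the second claim and induction along the well-order, every label on $I_T$ is algebraic over $\F_p(\TT_T)$. The claim also shows that membership in $\TT_T$ is decided by the labels on $I_T$ alone. So if $|T|=|T'|$, the order isomorphism $I_T\to I_{T'}$ maps $\TT_T$ onto $\TT_{T'}$.

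Give $\lambda_{(t,\nu)}^{B_\nu}$ the degree $\Theta_t$ for $(t,\nu)\in I'$, and give all other members of $\TT$ the degree $0$. The resulting weighted degree of polynomials defines a degree on $\F_p(\TT)$. A valuation extends to every algebraic extension, with values in the divisible hull of its value group \cite[Chapter 3]{EP}. So we obtain a degree $K^*\to\Gamma$ that satisfies (1).

Let $c=c_X^\tau\neq0$ with $X\subset I'$, and let $T$ be the set of rows that meet $X$. Then $\sum_kP_kc^k=0$ for some $P_k\in\F_p[\TT_T]$, not all zero. Up to the isomorphisms $I_T\to I_{T'}$ there are only finitely many pairs $(\tau,X)$, and we use the same equation for isomorphic pairs. Two nonzero terms of the equation must have equal degree, so
\[
\deg c=\frac{\deg P_k-\deg P_{k'}}{k'-k}\quad\text{for some }k\neq k'.
\]
Each $\deg P_k$ is a combination of the $\Theta_t$, $t\in T$, with bounded integer coefficients, and $k,k'$ are bounded. This gives (2).
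\end{proof}

\subsubsection{Translates of one leading monomial}
\begin{proposition}\label{prop:bounded}
For fixed $q,b,r,h$, the size of a finite deficient array is bounded.
\end{proposition}
\begin{proof}
Suppose not, and take the homogeneous array of Lemma \ref{lem:homog}. Whether $c_X^\tau$ vanishes depends only on $\tau$. By (A1) there are types with nonzero coefficients. Among them choose $(B_1,\ldots,B_e)$ so that $\rho=\sum_\nu\|B_\nu\|$ is as large as possible, where $\|\cdot\|$ is the Euclidean norm. Apply Lemma \ref{lem:degree} to $B_1,\ldots,B_e$. From now on we use only variables with index in $I'$.

\emph{Step 1: extreme monomials.} Let $M=\prod y_{(t,\nu)}^{B(t,\nu)}$ be a reduced monomial of degree $r$ with nonzero coefficient $c_M$, and let $\lambda_M$ be the corresponding product of the $\lambda$'s. The Cauchy--Schwarz inequality gives
\[
\eta(M):=\sum_{t,\nu}\frac{\langle B(t,\nu),B_\nu\rangle}{\|B_\nu\|}\leq\sum_{t,\nu}\|B(t,\nu)\|\leq\rho.
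\]
Call $M$ \emph{extreme} if $\eta(M)=\rho$. In that case each $B(t,\nu)$ is a nonnegative rational multiple of $B_\nu$. For every $t$, the monomial $\prod_\nu y_{(t,\nu)}^{B_\nu}$ is extreme.

Let $t_1<\cdots<t_k$ be the rows occupied by $M$, so that $k\leq r$. The \emph{shape} of $M$ is the sequence of its exponent vectors in these rows. There are finitely many shapes, and being extreme depends only on the shape. Let $M$ be extreme. By Lemma \ref{lem:degree}, the factor of $\lambda_M$ from row $t_l$ has degree $\kappa_l\Theta_{t_l}$, where $\kappa_l>0$ depends only on the shape. Moreover, $\deg c_M=\sum_l\epsilon_l\Theta_{t_l}$ with all $\epsilon_l\in Q$.

Since $Q$ is finite, the infinite Ramsey theorem gives an infinite set of rows on which the $\epsilon_l$ also depend only on the shape. We keep only these rows and renumber them, together with their $\Theta$'s, as $1,2,\ldots$.

\emph{Step 2: the weights.} Choose an integer $H$ with $|\epsilon_l|<H\kappa_l$ for all extreme shapes and all $l$. Put $\gamma=H+r+1$ and $N=\gamma+b+H$. Let $J$ be the part of $I'$ in rows $1,\ldots,N$, and let $Y$ be its set of variables.

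Order $G=\mathbb R\times\Gamma\times\Z^Y$ lexicographically. Here $\Z^Y$ is itself ordered lexicographically, with the variables listed in the order of the triples $(t,\nu,g)$. We regard $\deg$ as taking values in the middle factor of $G$. The weight of the variable $y_{(t,\nu),g}$ has three components: the $g$-th entry of $B_\nu/\|B_\nu\|$, the element $(\gamma-t)\deg\lambda_{(t,\nu),g}$, and the unit vector of this variable.

Because of the third component, $\phi_i^J$ has a unique term of largest value. Let $M_i$ be its monomial. The first component of the value of a term is $\eta(M)$, so $M_i$ is extreme. For an extreme monomial $M$, the second component of the value of its term in $\phi_i^J$ is
\begin{equation}\label{eq:score}
\sigma_i(M)=\sum_{l=1}^k\bigl(\epsilon_l+\kappa_l(\gamma+i-t_l)\bigr)\Theta_{t_l}.
\end{equation}
The coefficient of $\Theta_{t_l}$ is positive if $t_l\leq i+r+1$, and it is negative if $t_l\geq\gamma+i+H$.

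\emph{Step 3: the rows of $M_i$ lie in $W_i=[i+1,\gamma+i+H]$.} If the last row of $M_i$ were beyond $W_i$, then $\sigma_i(M_i)<0$. This is impossible, since the extreme monomial $\prod_\nu y_{(1,\nu)}^{B_\nu}$ has $\sigma_i>0$.

Suppose next that the first row of $M_i$ is $t_1\leq i$. Let $t$ be the first unoccupied row after $t_1$. Then $t\leq i+r$. Move the contents of row $t-1$ to row $t$. The shape is unchanged, and so are the coefficients of $\Theta_{t'}$ in (\ref{eq:score}) for $t'>t$. The coefficient of $\Theta_t$ changes from zero to a positive number. Thus $\sigma_i$ increases, contrary to the choice of $M_i$.

\emph{Step 4: conclusion.} We have $W_i=W_0+i\subset[1,N]$. Translation by $i$ rows is a bijection from the extreme monomials in $W_0$ to those in $W_i$. If $M'$ is the translate of $M$, then by (\ref{eq:score}), $\sigma_i(M')$ is obtained from $\sigma_0(M)$ by the order-preserving substitution $\Theta_t\mapsto\Theta_{t+i}$. Translation also preserves the order of the third components. Therefore $M_i$ is the translate of $M_0$ by $i$ rows, for all $0\leq i<b$.

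Arrange $Y$ on a line by listing, for one pair $(\nu,g)$ after another, the variables $y_{(1,\nu),g},\ldots,y_{(N,\nu),g}$. The exponents of $M_0$ then form a pattern $a$ with $|a|=r$, and those of $M_i$ form its translate by $i$. By Lemma \ref{lem:Delta},
\[
\Delta(\phi^J)\geq P_b(a)\geq\delta_q(r,b).
\]
This contradicts (A3).
\end{proof}

\begin{theorem}\label{thm:fixed}
For every prime power $q$ and all $r,b\geq1$ there is $m_0=m_0(q,r,b)$ such that, for all $m\geq m_0$ and every primitive element $\alpha$,
\[
d_b(\RM_q(r,m))=q^m\delta_q(r,b)-1.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:upper} and (\ref{eq:wA}), it suffices to show that $|A_b(f)|\geq q^m\delta_q(r,b)$ for every $f\neq0$ of degree at most $r$. This is clear for constant $f$. Otherwise let $r'\in[1,r]$ be the degree of the reduced form of $f$. Since $\delta_q(r,b)\leq\delta_q(r',b)$, a counterexample gives, by Lemma \ref{lem:array}, a deficient array with parameters $h\leq r'\leq r$ on at least $m/r^2$ indices. By Proposition \ref{prop:bounded} this is impossible for large $m$.
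\end{proof}

\subsection{The main result and the generalized Hamming weights}
\begin{theorem}\label{thm:main}
Fix $q$ and $b$. For all but finitely many pairs $(r,m)$ with $1\leq r<m(q-1)$ and $(q-1)\mid r$, and for every primitive element $\alpha$,
\[
d_b(\RM_q(r,m))=q^m\delta_q(r,b)-1.
\]
In particular, for all but finitely many pairs $1\leq r<m$,
\[
d_b(\RM_2(r,m))=2^m-1-2^{m-b-r+1}F_r(b+r-1).
\]
\end{theorem}
\begin{proof}
Suppose that $r$ satisfies the assumption of Theorem \ref{thm:large}. Then (\ref{eq:linear}) shows that
\[
\frac{d_b(\RM_q(r,m))+1}{q^m}=q^{-r/(q-1)}\Bigl(1+(b-1)\frac{q-1}{q}\Bigr)
\]
for every $m>r/(q-1)$. The right-hand side does not depend on $m$, so it equals $\delta_q(r,b)$ by Theorem \ref{thm:fixed}. Such orders therefore give no exceptions. Only finitely many orders remain, and by Theorem \ref{thm:fixed} each of them gives finitely many exceptions. The binary formula follows from Lemma \ref{lem:fib}.
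\end{proof}

\begin{example}
For large $m$ and $b=1,2,3,4,5$, the ratio $(d_b(\RM_2(2,m))+1)/2^m$ equals
\[
\frac14,\quad\frac38,\quad\frac12,\quad\frac{19}{32},\quad\frac{43}{64}.
\]
\end{example}

\begin{remark}\label{rem:sharp}
The numbers $z_b$ in the proof of Lemma \ref{lem:fib} satisfy $z_b=z_{b-1}-2^{-r-1}z_{b-r-1}$ for $b\geq2$. So $\delta_2(r,b)$ equals $(b+1)2^{-r-1}$ for $b\leq r+1$ and is smaller for $b>r+1$. Thus for $q=2$, formula (\ref{eq:linear}) can hold for all $m$ only if $r\geq b-1$. The assumption of Theorem \ref{thm:large} is asymptotically twice this necessary one.
\end{remark}

We end by comparing $d_b$ with $\dd_b$ and by applying Theorem \ref{thm:large} to bursts.

\begin{proposition}\label{prop:gap}
Let $C=\RM_2(r,m)$ with $r\geq2(b+1+\lceil\log_2(b+1)\rceil)$, and let $s=m-r$, so that $d_1(C)=2^s-1$.
\begin{enumerate}
\item If $b\leq s+1$, then $d_b(C)\geq\frac{b+1}{4}\,\dd_b(C)$.
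\item If $s\geq3$, then $C$ corrects any $2^{s-2}$ erasure bursts of length at most $b$. It also corrects any $2^{s-3}$ error bursts of length at most $b$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Theorem \ref{thm:large}, $d_b(C)=(b+1)2^{s-1}-1$.

(1) Take a subspace of dimension $s+1$ with coordinates $x_1,\ldots,x_{s+1}$. The products of its indicator function with $1+x_1,\ldots,1+x_b$ have degree at most $r$. They span a $b$-dimensional subcode with support size $2^{s+1}-2^{s+1-b}-1$. Hence $\dd_b(C)\leq2^{s+1}-2$, and the inequality follows.

(2) A word covered by $2^{s-2}$ cyclic intervals of length at most $b$ has $b$-symbol weight at most $2^{s-2}(2b-1)<d_b(C)$. So no nonzero codeword is covered in this way, which gives both statements.
\end{proof}

For instance, take $r=\lfloor m/2\rfloor$ and $b=\lfloor m/5\rfloor$ with $m$ large. The rate tends to $1/2$, and $d_b(C)/\dd_b(C)>\frac1{20}\log_2n$. The code corrects $(d_1+1)/4$ erasure bursts, each of length about $\frac15\log_2 n$.

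\section{Conclusions and open problems}
For each $b$ we have found the minimum $b$-symbol distance of all but finitely many binary cyclic Reed--Muller codes, and likewise of the $q$-ary codes of order divisible by $q-1$ (Theorem \ref{thm:main}). The answer is governed by the probability that a pattern occurs in a random word. It can be much larger than the generalized Hamming weight (Proposition \ref{prop:gap}).

Three questions are not settled here. First, we have no estimate for $m_0$ in Theorem \ref{thm:fixed}. In particular, we do not know whether the binary formula holds for every $m$ in the whole range $b\leq r+1$ of Remark \ref{rem:sharp}. Second, if $(q-1)\nmid r$ and $s>q-1$, the two bounds of Theorem \ref{thm:large} differ for $b\geq2$, so there we have the exact value only when $m\geq m_0(q,r,b)$. Third, our results do not reach the part of the $b$-symbol weight hierarchy in which $b$ is large compared with $m$.

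\end{document}
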